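# ADMISSIBLE KERNELS OF COMPACT SUPPORT FOR DENSITIES AND THEIR DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Kernels supported in a given interval $[-1,q]$, $0<q\le1$, are compared by their exact integrated mean square error. A kernel is called admissible if no kernel supported in the same interval does better for all densities, all bandwidths and all large sample sizes. The admissible kernels are characterized for every order of derivative. The polynomial ones are the convex combinations of two consecutive minimum variance kernels. On $[-1,1]$, the only continuous kernels among these are those of Gasser, Müller and Mammitzsch. Müller's smooth optimum kernels of smoothness $\mu\ge2$ are inadmissible, and on $[-1,1]$ each is improved at every sample size by an admissible kernel satisfying the same side conditions. An explicit hierarchy of smooth admissible kernels on $[-1,1]$ is given.

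*AMS subject classification.* Primary 62G07; secondary 62C15, 42A82.

*Key words and phrases.* Admissibility, choice of kernels, estimation of derivatives, positive definite functions on an interval.

## 1. Introduction: comparing kernels with the same support

Fix an integer $\nu\ge0$ and an interval $I=[-1,q]$, $0<q\le1$. Write $m_j(\varphi):=\int\varphi(x)x^j\,dx$. For $k>\nu$, let $M_{\nu,k}$ consist of the real functions $\varphi\in L^2$ supported in $I$ with

$$m_\nu(\varphi)=(-1)^\nu\nu!,\qquad m_j(\varphi)=0\quad(0\le j<k,\ j\ne\nu).$$

By a *kernel* we mean an element of $M_{\nu,\nu+1}$. Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R$ with square integrable derivatives of orders $0,\dots,\nu$. The kernel estimate of $f^{(\nu)}$ with bandwidth $b$ is

$$f_{n,\nu}(x):=\frac1{nb^{\nu+1}}\sum_{i=1}^n\varphi\Big(\frac{x-X_i}{b}\Big).\tag{1.1}$$

Its mean square error, integrated over $\mathbb R$, is denoted by $\mathrm{IMSE}(\varphi)$.

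Müller (1984) minimized $\int(\varphi^{(\mu)})^2$ under the side conditions

$$\varphi\in M_{\nu,k}\cap C^\mu(I),\qquad\varphi^{(j)}(-1)=\varphi^{(j)}(q)=0\quad(0\le j<\mu).\tag{1.2}$$

The solution $P_{\nu,k,\mu}$ is the only polynomial on $I$ of degree less than $k+2\mu$ satisfying (1.2). If $q=1$ one takes $k-\nu$ even, and the degree is $k+2\mu-2$. The case $\mu=0$ gives the minimum variance kernels $V_k:=P_{\nu,k,0}$. The case $\mu=1$, $q=1$ gives the kernels of Gasser, Müller and Mammitzsch (1985), beginning with that of Epanechnikov (1969). The biweight and triweight are $P_{0,2,2}$ and $P_{0,2,3}$. For $q<1$ one obtains the boundary kernels studied further in Müller (1991).

Müller's criterion ignores the size of the bias. Including the leading bias term and optimizing the bandwidth leads to a problem without a solution, unless a further condition is imposed, usually on the number of sign changes (Gasser, Müller and Mammitzsch, 1985, Granovsky and Müller, 1991). An exact comparison needs no such condition. For $\nu=0$ and unrestricted support, Cline (1988) proved that a kernel admits no uniform improvement if and only if its Fourier transform takes values in $[0,1]$. Even the Epanechnikov kernel fails this test (see Tsybakov, 2009, Section 1.3). However, the improvement is made by truncating the transform, and this destroys the compact support for which the polynomial kernels were designed. Exact values of their IMSE for particular densities were computed by Hansen (2005).

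We therefore ask which kernels can be uniformly improved *without enlarging the support*. Say that $\psi$ *dominates $\varphi$ at $n$* if $\mathrm{IMSE}(\psi)<\mathrm{IMSE}(\varphi)$ at this sample size for all $f$ and all $b$. Call $\varphi$ *admissible* if no single kernel dominates it at all sufficiently large $n$. By Lemma 2.1, the class is unchanged if we only ask for weak inequality, with $\psi\ne\varphi$, at infinitely many $n$. For $q<1$ the definition concerns the asymmetric kernel used at every $x$, and not an estimate whose kernel varies with $x$.

Section 2 characterizes the admissible kernels, and Section 3 lists the polynomial ones. On $[-1,1]$, the kernel $P_{\nu,k,\mu}$ is admissible exactly when $\mu\le1$, and the case $\mu=1$ supplies all continuous admissible polynomial kernels. This singles out the Gasser–Müller–Mammitzsch kernels without reference to sign changes. Section 4 shows, again on $[-1,1]$, that every degree of smoothness is compatible with admissibility once the polynomial form is given up.

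## 2. The admissible kernels

Let $\hat\varphi(t):=\int e^{-itx}\varphi(x)\,dx$, and let $\|\cdot\|$ be the $L^2$ norm. For a kernel we write

$$\hat\varphi(t)=(it)^\nu H_\varphi(t),\qquad E_\varphi:=1-H_\varphi.$$

Here $H_\varphi$ is the transform of the $\nu$-fold primitive of $\varphi$, which is supported in $I$ and has integral one. Thus $E_\varphi$ is entire, vanishes at $0$ and tends to $1$ at $\pm\infty$.

For two kernels put $\beta:=|E_\psi|^2-|E_\varphi|^2$ and $v:=|H_\psi|^2-|H_\varphi|^2$, and let $s(t):=|\hat f(t/b)|^2\in[0,1]$. Parseval's formula gives, as in Watson and Leadbetter (1963),

$$2\pi nb^{2\nu+1}[\mathrm{IMSE}(\psi)-\mathrm{IMSE}(\varphi)]=\int t^{2\nu}[ns\beta+(1-s)v]\,dt.\tag{2.1}$$

**LEMMA 2.1.** *Consider the conditions*

$$\|\psi\|\le\|\varphi\|,\qquad|E_\psi|\le|E_\varphi|\ \text{ on }\mathbb R.\tag{2.2}$$

(a) *If* (2.1) *is nonpositive for all $f,b$ at one $n$, the first condition holds. If this is so at infinitely many $n$, both hold.*

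(b) *If* (2.2) *holds and $\psi\ne\varphi$, then $(\varphi+\psi)/2$ dominates $\varphi$ at all large $n$.*

(c) *If $H_\varphi,H_\psi$ are real, $H_\varphi\le H_\psi\le1$ and $\|\psi\|<\|\varphi\|$, then $\psi$ dominates $\varphi$ at every $n\ge1$.*

**PROOF.** (a) As $b\to0$ we have $\int t^{2\nu}s\to0$. Hence (2.1) tends to $\int t^{2\nu}v=2\pi(\|\psi\|^2-\|\varphi\|^2)$.

Letting $n\to\infty$ instead gives $\int t^{2\nu}s\beta\le0$. Take $b=1$ and the density $f(x)=(1+\cos t_0x)\varepsilon f_0(\varepsilon x)$, where $\hat f_0(t)=(1-|t|)_+$ and $0<\varepsilon<t_0/2$. Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $\beta$ is even and $\beta(0)=0$, we get $\beta(t_0)\le0$.

(b) Form $\beta$ and $v$ with the midpoint in place of $\psi$. Strict convexity and analyticity give $\beta<0$ a.e. and $\int t^{2\nu}v<0$. The right side of (2.1) is at most $\int t^{2\nu}\max(n\beta,v)$. This bound does not involve $f$ or $b$, and it tends to $\int t^{2\nu}v$ by dominated convergence.

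(c) Here $n\beta\le\beta=v-2(H_\psi-H_\varphi)\le v$, so the same bound equals $\int t^{2\nu}v<0$. ∎

Thus $\varphi$ is admissible if and only if (2.2) forces $\psi=\varphi$. The same class arises for regression curves observed in white noise of intensity $\sigma^2$. For a smooth periodic curve $\sum g_je^{it_jx}$, the risk per unit length is

$$\sigma^2b^{-2\nu-1}\|\varphi\|^2+\sum|g_j|^2t_j^{2\nu}|E_\varphi(bt_j)|^2.$$

For any fixed $\sigma$ and $b$, weak improvement for all such curves, of all periods, is equivalent to (2.2).

Now fix $\varphi$ and drop the subscripts. Let $Q$ be the monic polynomial whose zeros are the real zeros of $E$, with multiplicities, and put

$$W:=E/Q,\qquad d:=\deg Q,\qquad a:=\nu+d,\qquad\langle t\rangle:=(1+t^2)^{1/2}.$$

Then $|W|\asymp\langle t\rangle^{-d}$ on $\mathbb R$, and $W>0$ if $H$ is real.

For an interval $\Delta$, let $\mathcal F(\Delta)$ denote the transforms of complex distributions with compact support in $\Delta$. Let $\mathcal F^\infty(\Delta)$ denote the transforms of the $C^\infty$ functions among them. Put $\|G\|_s:=\|\langle t\rangle^sG\|$. We use three standard facts.

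- If $G\in\mathcal F(I)$ and $G/Q$ is entire, then $G/Q\in\mathcal F(I)$, by the Paley–Wiener–Schwartz theorem.
- The space $\mathcal F^\infty(-1,q)$ is dense in $\mathcal G:=\{G\in\mathcal F(I):\|G\|_a<\infty\}$, by dilation and mollification.
- On $\mathcal G$ we have $\sup\langle t\rangle^d|G|\le C\|G\|_a$, since $(t+i)^dG$ is the transform of a function in $L^2(I)$.

For $G\in\mathcal G$, let $u_G$ be the real part of the function with transform $(it)^\nu QG$, and define

$$\ell(G):=\operatorname{Re}\int t^{2\nu}Q\overline HG\,dt=2\pi\int\varphi u_G.$$

This functional is continuous on $\mathcal G$. Call $G$ *bias reducing* if $\theta:=G/W$ satisfies $\operatorname{Re}\theta\ge c|\theta|$ on $\mathbb R$ for some $c>0$.

**LEMMA 2.2.** (a) *If $\ell(G)<0$ for a bias reducing $G$, then $\varphi$ is inadmissible.*

(b) *If $\ell(G)\ge0$ for all $G\in\mathcal G$ with $\operatorname{Re}(\overline WG)\ge0$, then $\varphi$ is admissible.*

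**PROOF.** (a) The kernel $\psi=\varphi+\varepsilon u_G$ has $E_\psi=E(1-\varepsilon\tilde\theta)$, where $\tilde\theta(t)=(\theta(t)+\overline{\theta(-t)})/2$. The function $\tilde\theta$ is bounded and $\operatorname{Re}\tilde\theta\ge c|\tilde\theta|$. So (2.2) holds for small $\varepsilon>0$, with $\|\psi\|<\|\varphi\|$.

(b) Assume (2.2). Then $G:=(H_\psi-H)/Q$ is entire and belongs to $\mathcal G$. From $|W-G|\le|W|$ we get $\operatorname{Re}(\overline WG)\ge0$. Hence $\int\varphi(\psi-\varphi)\ge0$, and $\|\psi\|\le\|\varphi\|$ forces $\psi=\varphi$. ∎

We need two auxiliary functions, available for any $\delta>0$. The first is an even $\eta\in\mathcal F^\infty(-\delta,\delta)$ with $0<\eta\le\eta(0)=1$. To obtain it, multiply the autocorrelation of a narrow smooth density by a Gaussian, normalize and transform. The second is an even $B\in\mathcal F(-\delta,\delta)$ with $B\asymp\langle t\rangle^{-2L}$, for a prescribed integer $L\ge1$. To obtain it, rescale the $L$th power of $4(t-\sin t)/t^3$, which is the transform of $(1-|x|)_+^2$.

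**LEMMA 2.3.** (a) *There is a polynomial $p$ without real zeros such that $|\arg(p/W)|\le\pi/6$ on $\mathbb R$.*

(b) *Let $0\le s+\sigma<2L-1$. For every $F\in\mathcal F([-2,2])$ with $\|F\|_s<\infty$ there is $U\in\mathcal F(-\delta,\delta)$ with*

$$U\ge\langle t\rangle^{-\sigma}|F|,\qquad\|U\|_{s+\sigma}\le C\|F\|_s,$$

*where $C$ is independent of $F$. If $F$ is even, so is $U$. If $F$ decreases rapidly, then $U=O(B)$.*

**PROOF.** (a) The function $V(t):=W(t)(t+i)^d$ is continuous and nonzero on $\mathbb R\cup\{\infty\}$. By the Stone–Weierstrass theorem there are $l$ and a polynomial $p_0$ with $|p_0\langle t\rangle^{-2l}/V-1|\le1/2$. Take $p(t):=p_0(t)(t-i)^d$, so that $p/W=p_0\langle t\rangle^{2d}/V$.

(b) There is a Schwartz function $\chi$ such that $F=F*\chi$ for all these $F$. Put $F_1:=\langle t\rangle^{-\sigma}|F|\in L^2$. Peetre's inequality $\langle t\rangle^\gamma\le C\langle y\rangle^\gamma\langle t-y\rangle^{|\gamma|}$ gives

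$$F_1\le C\,F_1*(\langle\cdot\rangle^{|\sigma|}|\chi|)\le C'F_1*B=:U.$$

The inverse transform of $U$ has that of $B$ as a factor, so $U\in\mathcal F(-\delta,\delta)$. The norm bound follows from Peetre's and Young's inequalities, since $\langle t\rangle^{s+\sigma}B$ is integrable. The last two assertions follow from the formula for $U$. ∎

**THEOREM 2.4.** (a) *A kernel on $[-1,q]$, $0<q\le1$, is admissible if and only if there is a nonnegative tempered measure $\rho$ such that*

$$\int t^{2\nu}Q\overline HG\,dt=\int\overline WG\,d\rho\qquad\text{for all }G\in\mathcal F^\infty(-1,q).\tag{2.3}$$

(b) *A kernel on $[-1,1]$ is admissible if and only if $\varphi(-x)=(-1)^\nu\varphi(x)$ a.e. and the distribution $T:=(-1)^\nu Q(-i\,d/dx)\varphi^{(\nu)}$ is positive definite on $(-1,1)$. The latter means that*

$$\int t^{2\nu}QH|F|^2\,dt\ge0\qquad\text{for all }F\in\mathcal F^\infty(-\tfrac12,\tfrac12).\tag{2.4}$$

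**PROOF.** (a) Take $\delta=q/2$. Suppose that $\varphi$ is admissible. Let $G_0:=pB$, with $L$ so large that $G_0\in\mathcal G$. The function $\gamma:=\operatorname{Re}(\overline WG_0)$ is comparable to $|WG_0|$, and hence to a power of $\langle t\rangle$.

Every $G$ in $X:=\mathcal F^\infty(-1,q)+\mathbb RG_0$ is $O(|G_0|)$. If in addition $\operatorname{Re}(\overline WG)\ge0$, then $G+\tau G_0$ is bias reducing for all $\tau>0$, and Lemma 2.2(a) gives $\ell(G)\ge0$. Therefore

$$\operatorname{Re}(\overline WG)/\gamma\longmapsto\ell(G),\qquad G\in X,$$

is a well defined positive functional on a space of bounded continuous functions containing the constants. By the Hahn–Banach theorem it has a positive extension to all bounded continuous functions. On those vanishing at infinity, the extension is given by a finite measure $\rho_0$. With $\rho:=\rho_0/\gamma$ we obtain the real part of (2.3). Replacing $G$ by $iG$ gives the imaginary part.

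Conversely, assume (2.3). For $G\in\mathcal G$, take $U$ from Lemma 2.3(b) with $F=G$, $s=a$ and $\sigma=\deg p$. Then $|WG|\le C\operatorname{Re}(\overline Wp)U$. For $0<\varepsilon\le1$ the function $pU\eta(\varepsilon\,\cdot)$ belongs to $\mathcal F^\infty(-1,q)$. By Fatou's lemma and (2.3),

$$\int|WG|\,d\rho\le C\liminf_{\varepsilon\to0}\ell\big(pU\eta(\varepsilon\,\cdot)\big)\le C'\|U\|_{a+\sigma}\le C''\|G\|_a.$$

Both sides of (2.3) are thus continuous on $\mathcal G$, and the identity extends to $\mathcal G$ by density. Lemma 2.2(b) applies.

(b) The kernel $\psi(x)=(\varphi(x)+(-1)^\nu\varphi(-x))/2$ has $H_\psi=\operatorname{Re}H$ and satisfies (2.2). So an admissible kernel has the stated parity, and then $W>0$. Each $|F|^2$ in (2.4) is bias reducing, and Lemma 2.2(a) gives (2.4).

Conversely, assume the parity condition and (2.4). Let $G\in\mathcal G$ with $\operatorname{Re}G\ge0$. A nonnegative integrable element of $\mathcal F([-1,1])$ equals $|F|^2$ for some $F\in\mathcal F([-\frac12,\frac12])\cap L^2$ (Boas and Kac, 1945). We apply this to $\operatorname{Re}G$, which is integrable because $a\ge1$. With $\delta=1/2$, the functions $F_\varepsilon(t):=F((1-\varepsilon)t)\eta(\varepsilon t)$ are allowed in (2.4), and $|F_\varepsilon|^2\to\operatorname{Re}G$ in $\mathcal G$. Hence $\ell(G)=\ell(\operatorname{Re}G)\ge0$, and Lemma 2.2(b) applies. ∎

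The separation argument in (a) is the usual route to a complete class theorem. Formally, (2.3) is the normal equation for the best filter on $I$ when a signal with the improper spectrum $\rho/(t^\nu Q)^2$ is observed in white noise. Positive definiteness on an interval is the notion of Krein (1940).

## 3. Polynomial kernels

The *exact order* of a kernel $\varphi$ is the least $k>\nu$ with $m_k(\varphi)\ne0$. It is finite, since $E\not\equiv0$. The next lemma shows that a reduction of the bias restricts the $k$th moment but leaves the higher ones free.

**LEMMA 3.1.** *Let $\varphi$ have exact order $k$, let $0<\delta\le q$, and let $y_k,\dots,y_e$ be real numbers with $y_km_k(\varphi)<0$. There is a bias reducing $G\in\mathcal F^\infty(-\delta,\delta)$ such that $m_j(u_G)=0$ for $j<k$ and $m_j(u_G)=y_j$ for $k\le j\le e$.*

**PROOF.** The zero of $t^\nu Q$ at the origin has order $k$. So there is a polynomial $p_1$ with

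$$(it)^\nu Qp_1\eta=\sum_{j=k}^ey_j\frac{(-it)^j}{j!}+O(t^{e+1}).$$

Since $(it)^\nu E=-m_k(\varphi)(-it)^k/k!+O(t^{k+1})$, we have $p_1(0)/W(0)=-y_k/m_k(\varphi)>0$. Hence $|\arg(p_1/W)|\le\pi/3$ on some interval $[-t_0,t_0]$.

Take $p$ from Lemma 2.3(a) and an integer $l$ with $2l>\max(e,\deg p_1)$. For $M>0$ put

$$G:=(p_1+Mt^{2l}p)\eta.$$

The moments are as required, and $|\arg(G/W)|\le\pi/3$ on $[-t_0,t_0]$. Outside this interval $|p_1|\le Ct^{2l}|p|$, so the same bound holds there for large $M$. ∎

**THEOREM 3.2.** *Let $\varphi(x)=\sum c_jx^j$ on $[-1,q]$, $0<q\le1$, be a polynomial kernel of exact order $k$. The following are equivalent.*

(a) *$\varphi$ is admissible.*

(b) *$\deg\varphi\le k$ and $c_km_k(\varphi)\le0$.*

(c) *$\varphi=(1-\lambda)V_j+\lambda V_{j+1}$ for some $j>\nu$ and $0\le\lambda\le1$.*

**PROOF.** In Lemma 3.1 take $e=\max(k,\deg\varphi)$. Then $\int\varphi u_G=\sum_{j=k}^ec_jy_j$. If (b) fails, this sum can be made negative. By Lemma 2.2(a), (a) implies (b).

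Assume (b) and (2.2), and put $u:=\psi-\varphi$. Expanding $|E_\psi|\le|E_\varphi|$ at $0$ gives $m_j(u)=0$ for $j<k$ and $m_k(u)m_k(\varphi)\le0$. Thus $\int\varphi u=c_km_k(u)\ge0$, which forces $u=0$. This proves (a).

The polynomials of degree at most $j$ in $M_{\nu,j}$ form a line, whose direction is the $j$th Legendre polynomial of $I$. Along this line, $c_j$ and $m_j$ are affine functions with nonzero slopes of the same sign. They vanish at $V_j$ and $V_{j+1}$ respectively. So $c_jm_j\le0$ exactly on the segment between these kernels, and (b) implies (c). Conversely, a kernel on that segment has either $k=j$, or $k>j$ and $c_k=0$. In both cases (b) holds. ∎

The implication from (b) to (a) is close to arguments of Eddy (1980) and Sidorenko and Riedel (1993), who obtain polynomial kernels by minimizing the asymptotic error at a fixed support and bandwidth. The main point here is the converse. It decides the question for Müller's kernels on all the intervals considered. Let $C_j^{(\alpha)}$ denote the Gegenbauer polynomials.

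**COROLLARY 3.3.** *Let $0<q\le1$ and $z:=(1-q)/(1+q)$. The kernel $P_{\nu,k,\mu}$ is admissible for $\mu=0$ and inadmissible for $\mu\ge2$. For $\mu=1$ it is admissible if and only if*

$$C^{(\nu+3/2)}_{k-\nu-1}(z)\,C^{(\nu+3/2)}_{k-\nu}(z)=0.\tag{3.1}$$

*For $q=1$, the admissible polynomial kernels that are continuous on $\mathbb R$ are exactly the kernels $P_{\nu,k,1}$, $k=\nu+2,\nu+4,\dots$. For transcendental $q$ there are none.*

**PROOF.** Let $\pi_j$ be the orthonormal polynomials on $I$ for the weight $(1+x)^\mu(q-x)^\mu$, with positive leading coefficients. Put $\gamma_j:=\pi_j^{(\nu)}(0)$. Then

$$P:=P_{\nu,k,\mu}=(-1)^\nu(1+x)^\mu(q-x)^\mu\sum_{j<k}\gamma_j\pi_j,$$

because the right side satisfies (1.2) and has degree less than $k+2\mu$. For $j\ge\nu$, the number $\gamma_j$ is a positive multiple of $C_{j-\nu}^{(\nu+\mu+1/2)}(z)$. By the three term recurrence, if such a $\gamma_j$ vanishes, its two neighbours are nonzero and have opposite signs.

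Let $k_-$ be the largest index below $k$ with $\gamma_j\ne0$, and let $k_+$ be the smallest such index at or above $k$. The degree of $P$ is $k_-+2\mu$, and its leading coefficient has the sign of $(-1)^{\nu+\mu}\gamma_{k_-}$. The functional $g\mapsto\int Pg-(-1)^\nu g^{(\nu)}(0)$ vanishes at $\pi_j$ for $j<k$, and equals $(-1)^{\nu+1}\gamma_j$ there for $j\ge k$. So $P$ has exact order $k_+$, and $m_{k_+}(P)$ has the sign of $(-1)^{\nu+1}\gamma_{k_+}$.

If $\gamma_{k-1}\gamma_k\ne0$, then $k_+-k_-=1$. Otherwise $k_+-k_-=2$ and $\gamma_{k_-}\gamma_{k_+}<0$. Theorem 3.2(b) now gives the assertions about $P$.

A continuous admissible polynomial kernel of exact order $k$ has degree at most $k$ and vanishes at both endpoints. It therefore equals $P_{\nu,k,1}$. For $q=1$, (3.1) always holds, and $k-\nu$ is even by Theorem 2.4(b). For transcendental $q$, (3.1) never holds, since the polynomials in it have rational coefficients. ∎

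For example, the Epanechnikov kernel is $\frac35V_2+\frac25V_3$. Its boundary version $P_{0,2,1}$ on $[-1,q]$, $0<q<1$, is admissible only for $q=(3-\sqrt5)/2$.

## 4. Smooth admissible kernels

From now on $I=[-1,1]$, $k-\nu=2r\ge2$ and $N:=k+\mu-1$. We first record a formula of Rodrigues type. Related representations appear in Wand and Schucany (1990) and Berlinet (1993). For inequalities like the one in part (b), compare Lorch and Szego (1966).

**LEMMA 4.1.** *Let $w$ be an even real entire function with zeros of order $N$ at $\pm1$, and let $\hat w$ be the transform of its restriction to $I$. Put $\Phi(x):=(-1)^rx^{-1}w^{(2r-1)}(x)$ on $I$ and $c:=\int_I\Phi$.*

(a) *If $c\ne0$, then $\varphi:=\Phi^{(\nu)}/c$ satisfies* (1.2) *and*

$$E_\varphi(t)=c^{-1}\int_0^ty^{2r-1}\hat w(y)\,dy.\tag{4.1}$$

(b) *The choice $w=(1-x^2)^N$ gives $\varphi=P_{\nu,k,\mu}$, and $E_\varphi(t)>0$ for all real $t\ne0$.*

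**PROOF.** (a) The function $\Phi$ is even and smooth on $I$, with zeros of order $\nu+\mu$ at $\pm1$. Since $N\ge2r-1$, transforming $x\Phi=(-1)^rw^{(2r-1)}$ produces no boundary terms and gives $\hat\Phi'=-t^{2r-1}\hat w$. This proves (4.1). In particular $E_\varphi=O(t^{2r})$, which is equivalent to the moment conditions.

(b) Here $\Phi$ is $(1-x^2)^{\nu+\mu}$ times a polynomial of degree $2r-2$. If $c$ were zero, $\Phi$ would be orthogonal to all polynomials of degree less than $2r$, which is impossible. So $\varphi$ satisfies (1.2) and has degree $k+2\mu-2$, whence $\varphi=P_{\nu,k,\mu}$.

The integrand in (4.1) is a positive multiple of $y^{-\nu-\mu-1/2}J_{N+1/2}(y)$. By Cooke (1937), $\int_0^tJ_\alpha>0$ for $t>0$ and $\alpha>-1$. An integration by parts shows that the integral in (4.1) is positive for $t>0$. Finally, $c>0$ because $E_\varphi\to1$, and $E_\varphi$ is even. ∎

**THEOREM 4.2.** *Let $P=P_{\nu,k,\mu}$ on $[-1,1]$, and let $0<\delta<1$.*

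(a) *If $\mu\ge2$, there is $u\in C_c^\infty(-\delta,\delta)$ such that $\psi=P+u$ satisfies* (1.2) *and $\psi^{(j)}$ dominates $P^{(j)}$, as a kernel for $f^{(\nu+j)}$, for all $0\le j\le\mu-2$ and at every $n\ge1$. The derivatives $P^{(\mu-1)}$ and $P^{(\mu)}$ are admissible.*

(b) *If $\mu\le1$ and $(k,\mu)\ne(\nu+2,0)$, then for each $n_0$ there is $u\in C_c^\infty(-\delta,\delta)$ such that the kernel $P+u$ dominates $P$ at all $n\le n_0$. No kernel dominates $P$ at infinitely many $n$.*

(c) *The kernel $P_{\nu,\nu+2,0}$ is not dominated at any $n$.*

**PROOF.** (a) Apply Lemma 3.1 with $e=k+2\mu-2$. The integral

$$\int P^{(j)}u_G^{(j)}=(-1)^j\int P^{(2j)}u_G$$

is a linear form in $y_k,y_{k+2},\dots,y_{e-2j}$ whose last coefficient is nonzero. Fix $y_k$ of the required sign. Then choose $y_{k+2},\dots,y_e$ in turn so that this form is negative for $j=\mu-2,\dots,0$.

Replace $G$ by $\frac12\operatorname{Re}(G(t)+G(-t))\ge0$. By parity the integrals do not change. For $u=\varepsilon u_G$ and small $\varepsilon>0$, Lemma 4.1(b) gives $H_P\le H_\psi\le1$, and we have $\|\psi^{(j)}\|<\|P^{(j)}\|$ for $j\le\mu-2$. Differentiating a kernel does not change its function $H$, so Lemma 2.1(c) applies for each such $j$. The last assertion follows from Corollary 3.3 and $P^{(j)}=P_{\nu+j,k+j,\mu-j}$.

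(b) The number $l:=\deg P-\nu$ is even and positive. By Parseval's formula and integration by parts, $\int t^{2\nu+j}H_P\eta$ is nonzero for $j=l$ and zero for $j>l$. Put $h:=(\pm t^l+Mt^{l+2})\eta$, with the sign chosen so that $\int t^{2\nu}H_Ph=-\kappa<0$. The constant $\kappa$ does not depend on $M$, whereas the negative part of $h$ satisfies $\int t^{2\nu}h_-\to0$ as $M\to\infty$.

For $H_\psi=H_P+\varepsilon h$, the bracket on the right of (2.1) is

$$2\varepsilon\big[hH_P-sh(1+(n-1)E_P)\big]+\varepsilon^2h^2(ns+1-s).$$

As $E_P\ge0$, for $n\le n_0$ the integral is at most

$$2\varepsilon\Big[-\kappa+(1+n_0\sup E_P)\int t^{2\nu}h_-\Big]+n_0\varepsilon^2\int t^{2\nu}h^2.$$

This is negative if we take first $M$ large and then $\varepsilon$ small. The second assertion follows from Corollary 3.3 and Lemma 2.1.

(c) This kernel has degree $\nu$, so it is $V_{\nu+1}$, the unique kernel of least norm. Apply Lemma 2.1(a). ∎

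The improvement in (a) need not itself be admissible. Continuing to decrease the norm leads to an admissible kernel, but gives no control of its smoothness. The next theorem obtains both properties.

**THEOREM 4.3.** *Let $P=P_{\nu,k,\mu}$ on $[-1,1]$ with $\mu\ge2$. For every integer $m\ge\mu$ there is $u\in C_c^m(-1,1)$ such that $P+u$ satisfies* (1.2), *is admissible, and dominates $P$ at every $n\ge1$.*

**PROOF.** *Step 1: a minimizer.* The kernels with real $H_\psi$ and $H_P\le H_\psi\le1$ form a closed convex set. Let $\psi_0$ be its element of least norm. By the proof of Theorem 4.2(a), $\|\psi_0\|<\|P\|$. In this proof $H,Q,W,d,a,\mathcal G$ refer to $\psi_0$. The functions $Q$, $\omega:=t^{2\nu}Q$ and $D:=H-H_P$ are even and nonnegative.

Let $F$ range over $\mathcal F^\infty(-\frac12,\frac12)$. Adding a small positive multiple of $Q(t)(|F(t)|^2+|F(-t)|^2)$ to $H$ does not leave the convex set. Minimality therefore gives

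$$A(F)+\int\omega D|F|^2\ge0,\qquad\text{where }A(F):=\int\omega H_P|F|^2.\tag{4.2}$$

The inverse transform of $\omega H_P$ is a polynomial on $(-1,1)$. Hence $A$ is a Hermitian form in finitely many Taylor coefficients of $F$ at $0$.

Take $\eta$ and $B$ with $\delta=1/2$ and $2L\ge a+m+2$, and put

$$S(F):=\int\omega QB|F|^2=\int B|t^\nu QF|^2.$$

Now $t^\nu QF$ is the transform of a function supported in $[-\frac12,\frac12]$, whose squared Sobolev norm of order $-L$ is comparable to $S(F)$. So $|t^\nu QF|^2\le CS(F)$ on any fixed circle in $\mathbb C$. By the maximum principle,

$$\sup_K|F|^2\le C_KS(F)\qquad\text{for each compact }K\subset\mathbb C.\tag{4.3}$$

*Step 2: smoothing the inequality.* Let $0<\varepsilon<1/2$ and $\lambda:=1+\varepsilon$. Apply (4.2) to $F(t/\lambda)\eta(\varepsilon t/\lambda)$, which again belongs to $\mathcal F^\infty(-\frac12,\frac12)$. By (4.3), this changes $A(F)$ by $o(1)S(F)$ as $\varepsilon\to0$, uniformly in $F$. Thus

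$$A(F)+\int Z_\varepsilon|F|^2\ge-o(1)S(F),\qquad Z_\varepsilon(t):=\lambda\,(\omega D)(\lambda t)\,\eta(\varepsilon t)^2.\tag{4.4}$$

The function $Z_\varepsilon$ is nonnegative and belongs to $\mathcal F^\infty([-2,2])$. Since $\|\omega D\|_{-a}<\infty$, we have $\|Z_\varepsilon-\omega D\|_{-a}\to0$.

*Step 3: restoring the support.* By Hermite interpolation at the zeros of $Q$, we can write $D=p_0\eta+QR$ with a polynomial $p_0$ and $R\in\mathcal G$. Approximate $R$ from $\mathcal F^\infty(-1,1)$ and take real even parts. This gives real even $R_\varepsilon\in\mathcal G$ with

$$\|R_\varepsilon\|_a\to0,\qquad D_\varepsilon:=D+QR_\varepsilon\in\mathcal F^\infty(-1,1).$$

The error $e_\varepsilon:=Z_\varepsilon-\omega D_\varepsilon$ belongs to $\mathcal F^\infty([-2,2])$, and $\|e_\varepsilon\|_{-a}\to0$.

Fix $t_0$ larger than all zeros of $Q$, so that $\omega Q\asymp\langle t\rangle^{2a}$ for $|t|\ge t_0$. Lemma 2.3(b), with $s=-a$ and $\sigma=2a$, supplies even nonnegative $U_\varepsilon\in\mathcal F(-\frac12,\frac12)$ such that

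$$\|U_\varepsilon\|_a\to0,\qquad U_\varepsilon=O(B),\qquad\omega QU_\varepsilon\ge|e_\varepsilon|\ \text{ for }|t|\ge t_0.$$

For $\tau>0$ define the kernel $\psi$ by

$$H_\psi:=H+QY,\qquad Y:=R_\varepsilon+U_\varepsilon+\tau B.$$

Then $H_\psi-H_P=D_\varepsilon+Q(U_\varepsilon+\tau B)$ belongs to $\mathcal F(-1,1)$ and is $O(\langle t\rangle^{d-2L})$. Hence $u:=\psi-P\in C_c^m(-1,1)$. Moreover,

$$\omega(H_\psi-H_P)\ge Z_\varepsilon+\tau\omega QB-|e_\varepsilon|1_{\{|t|<t_0\}}.\tag{4.5}$$

*Step 4: choice of the parameters.* We take first $\tau$ small and then $\varepsilon$ small. Since $\|Y\|_a\le\tau\|B\|_a+o(1)$, we obtain $\|\psi\|<\|P\|$ and $|Y|\le W/2$. So $E_\psi=Q(W-Y)$ is nonnegative, and $\psi$ has the same polynomial $Q$ as $\psi_0$.

For $|t|\ge t_0$, (4.5) gives $H_\psi\ge H_P$. On $[-t_0,t_0]$ we have $Y\ge0$ for small $\varepsilon$, because $R_\varepsilon\to0$ uniformly. Thus $H_P\le H_\psi\le1$ everywhere. It follows that $\psi$ satisfies (1.2) and, by Lemma 2.1(c), dominates $P$ at every $n$.

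Finally, (4.3)–(4.5) give, uniformly in $F$,

$$\int\omega H_\psi|F|^2\ge(\tau-o(1))S(F)\ge0.$$

By Theorem 2.4(b), $\psi$ is admissible. ∎

These comparisons are exact, but we do not claim that the gains are numerically large. Indeed, (2.2) implies $\operatorname{Re}H_\psi\ge H_P$, so that $\|P\|^2-\|\psi\|^2\le(2\pi)^{-1}\int t^{2\nu}(H_P)_-^2$.

If domination of $P_{\nu,k,\mu}$ is not required, admissible kernels satisfying (1.2) can be written down. It suffices to replace $1-x^2$ by $\cos(\pi x/2)$ in Lemma 4.1(b). Put $s_l(x):=x^{-1}\sin(l\pi x/2)$.

**THEOREM 4.4.** *Let $\nu,\mu\ge0$, let $k-\nu\ge2$ be even, and put $N=k+\mu-1$. Define on $[-1,1]$*

$$\Psi:=\sum_{0\le j<N/2}\binom Nj(N-2j)^{k-\nu-1}s_{N-2j},\qquad A_{\nu,k,\mu}:=\Psi^{(\nu)}\Big/\int_{-1}^1\Psi.\tag{4.6}$$

*Then $A_{\nu,k,\mu}$ satisfies* (1.2) *and is admissible.*

**PROOF.** Take $w=\cos^N(\pi x/2)$ in Lemma 4.1. The binomial expansion shows that $\Phi$ is a positive multiple of $\Psi$. Each $s_l$ has a positive integral over $I$, so $c>0$ and (1.2) holds. Cauchy's beta integral gives

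$$\hat w(t)=\frac{2^{1-N}N!}{\Gamma(1+N/2+t/\pi)\,\Gamma(1+N/2-t/\pi)},$$

which is positive for $|t|\le N\pi/2$. By (4.1), $E\ge0$ on this interval, and hence $Q\ge0$ there.

Since $s_l(x)=\frac12\int_{-l\pi/2}^{l\pi/2}e^{itx}dt$, on $(-1,1)$ we have $\Phi(x)/c=\int e^{itx}g(t)\,dt$ with $g\ge0$ supported in $[-N\pi/2,N\pi/2]$. Consequently

$$T(x)=\int e^{itx}t^{2\nu}Q(t)g(t)\,dt,\qquad|x|<1.$$

As $t^{2\nu}Qg\ge0$, the function $T$ is positive definite on $(-1,1)$. Theorem 2.4(b) applies. ∎

Table 1 lists the first kernels with $\mu=2,3$.

**TABLE 1.** *The admissible kernels* (4.6), *up to normalization, with $s_l(x)=x^{-1}\sin(l\pi x/2)$.*

| $\nu$ | $k$ | $\mu$ | Kernel on $[-1,1]$ |
|---|---|---|---|
| 0 | 2 | 2 | $s_1+s_3$ |
| 0 | 2 | 3 | $2s_2+s_4$ |
| 0 | 4 | 2 | $2s_1+27s_3+25s_5$ |
| 0 | 4 | 3 | $5s_2+16s_4+9s_6$ |
| 1 | 3 | 2 | $(2s_2+s_4)'$ |
| 1 | 3 | 3 | $(2s_1+3s_3+s_5)'$ |
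| 2 | 4 | 2 | $(2s_1+3s_3+s_5)''$ |
| 2 | 4 | 3 | $(5s_2+4s_4+s_6)''$ |

We close by showing that the assumption $q>0$ cannot be dropped from Theorem 3.2. Let $I=[-1,0]$ and $\nu\ge1$, and let $\varphi$ be any kernel whose $\nu$-fold primitive is nonnegative. Then $E_\varphi$ has no zeros in the open upper half-plane. Under (2.2), the function $\theta:=1-E_\psi/E_\varphi$ is holomorphic on the closed half-plane and vanishes at infinity. Its real part is nonnegative on $\mathbb R$, and hence in the half-plane. Harnack's inequality gives $\operatorname{Re}\theta(iy)\ge y^{-1}\operatorname{Re}\theta(i)$ for $y\ge1$, while the Cauchy–Schwarz inequality gives $\theta(iy)=O(y^{-\nu-1/2})$. Hence $\theta\equiv0$ and $\varphi$ is admissible. This is a form of Bode's (1945) sensitivity constraint. For $\nu\ge1$, a one-sided support therefore carries admissible polynomial kernels of every degree of smoothness. We have not classified the admissible kernels in the one-sided case.
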